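# LEARNING FROM SELF-RANKED REWARDS: A CONVEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replacing a reward by its rank in a reference population gives bounded feedback without moment assumptions. The most accessible population is the learner's own stream of rewards, but this reference moves with the policy. We determine the cost of such self-reference for every monotone rule that scores a reward by its place in a finite group. The answer depends only on whether the expected score is a convex function of the reward's quantile. With $K$ arms, $T$ rounds and $\log T\lesssim K\le T$, minimax regret against the pooled reference is $\widetilde\Theta(\sqrt{KT})$ for every convex rule and $\widetilde\Theta(K^{1/3}T^{2/3})$ for every other rule. The same condition governs computation and stability. For convex rules, a self-consistent reference is computable in polynomial time, and time-averaged natural policy gradient approaches self-consistency in every finite episodic environment with terminal rewards. For every other rule, the computation is PPAD-hard and policy gradient can fail with three arms. Thus rewarding the best of three samples is easy in all three senses, whereas rewarding the best two of three is hard in all three.

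## 1 INTRODUCTION

Ranks remain informative when rewards have infinite or undefined means. Anonymous (2027) builds a bandit algorithm on this observation, ranking each reward against the uniform mixture of all arms. That work sets aside the alternative of pooling the observed rewards, because the pooled population changes with the policy. It leaves adaptive references and reinforcement learning as open directions. Policy-dependent references are nevertheless common: evolution strategies and rank-based fine-tuning compare each sample with other samples from the same learner (Wierstra et al., 2014; Choi et al., 2026; de Vries et al., 2026).

Consider dice with faces $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$. Each beats the next, cyclically, with probability $5/9$. A learner that settles on one die makes another look better, so it must find an allocation that is optimal against the population it generates. The scoring rule matters too, since it may reward beating one opponent, winning a group, or avoiding last place. *For which rules can a learner serve as its own reference population?*

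We give a classification. Let $\phi(v)$ be the expected score of a reward at quantile $v$ of the reference.

| | $\phi$ convex | $\phi$ not convex |
|---|---|---|
| Minimax regret, $\log T\lesssim K\le T$ | $\widetilde\Theta(\sqrt{KT})$ | $\widetilde\Theta(K^{1/3}T^{2/3})$ |
| Finding a self-consistent reference | polynomial time | PPAD-hard |
| Time-averaged natural policy gradient | error $O(1/t)$ | can fail with three arms |

The central difficulty is the regret lower bound. With a uniform reference, a learner may have to sample a clearly bad arm merely to learn the reference. Pooling removes that obstacle, because an unused arm does not affect the reference. We identify a different one. Any interval of concavity lets us build an amplifier from $O(\log T)$ arms, in which a nearly undetectable difference decides between two very different self-consistent populations. Every informative pull is far from optimal in at least one of them, and it stays in the pool permanently.

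For convex rules, ranking within small groups works as a preprocessing step for any adversarial bandit or reinforcement learning algorithm. It needs no forced exploration or stored CDF. The win-probability score of Anonymous (2027) is linear, so it lies exactly on the boundary between the two classes.

## 2 RELATED WORK

Anonymous (2027) proves uniform $\widetilde O(T^{7/9})$ regret for the linear rule and the uniform reference. Xu et al. (2019) study Borda and Condorcet objectives with ordinal observations, and Saha et al. (2021) obtain the rate $K^{1/3}T^{2/3}$ for Borda dueling bandits. Their references do not depend on the learner, so our regret is a different quantity. For the linear rule, our objective is that of a von Neumann winner, for which self-play is known to give square-root regret (Dudík et al., 2015; Swamy et al., 2024). Our convex upper bound combines their reduction with the averaging argument for socially concave games (Even-Dar et al., 2009). The main contribution is the converse for every non-convex rule.

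Goschin et al. (2011) show that tournament selection can oscillate under noise. Laslier & Laslier (2017) prove that an urn reinforced by three-way comparisons converges, while pairwise reinforcement may cycle. Convex prizes are also known to favor evolutionary stability in the many-player war of attrition (Helgesson & Wennberg, 2015). Yu (2026) and Gao et al. (2026) analyze policy gradients with ordinal or group-dependent rewards. Our positive result uses the usual relative-entropy potential (Agarwal et al., 2021). Our counterexample realizes the unstable rock–paper–scissors game (Gaunersdorfer & Hofbauer, 1995) with reward distributions.

Equilibrium computation in ranking games is studied by Brandt et al. (2009) and Goldberg et al. (2013). Our problem is a symmetric contest in which players choose, at no cost, among given score distributions. We reduce from PURE-CIRCUIT (Deligkas et al., 2022) and borrow the idea of balancing groups of strategies with a high-stakes zero-sum game (Daskalakis et al., 2009).

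## 3 SETUP AND OBJECTIVE

Arm $i\in[K]$ produces independent real rewards with an arbitrary unknown CDF $F_i$. We break ties uniformly at random, and may therefore assume that every $F_i$ is continuous. Indeed, let $\bar F=K^{-1}\sum_iF_i$ and replace $R$ by $(1-V)\bar F(R-)+V\bar F(R)$, where $V$ is an independent uniform tie-breaker. This gives continuous laws and almost surely preserves all comparisons. Our algorithms use only comparisons.

**Episodic environments.** Our positive learning results also cover finite layered MDPs with $D$ decisions per episode. An episode ends in a terminal state $i\in[K]$, which emits a reward with law $F_i$. Let $p_\pi$ be the terminal distribution of policy $\pi$, and let $\mathcal P$ be the polytope of these distributions. In a bandit, $\mathcal P$ is the whole simplex.

**Rank rules.** A rule is a nonconstant sequence $0\le w_0\le\dots\le w_m\le1$. A reward scores $w_k$ if it beats exactly $k$ of $m$ independent opponents. At quantile $v$, its expected score is

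$$\phi(v)=\sum_{k=0}^m w_k\binom mk v^k(1-v)^{m-k}.$$

Differentiation gives $0<\phi'\le m$ on $(0,1)$. We call the rule *convex* if $\phi$ is convex on $[0,1]$. Throughout, the rule is fixed and constants may depend on it.

**Regret under the pooled reference.** For a probability vector $p$, define

$$G_p=\sum_ip_iF_i,\qquad \mu_i(p)=\int\phi(G_p)\,dF_i .$$

Continuity gives $\langle p,\mu(p)\rangle=\bar\phi$, where $\bar\phi=\int_0^1\phi$. The *gap* of $p$ is

$$\Gamma(p)=\max_{p'\in\mathcal P}\langle p',\mu(p)\rangle-\bar\phi,$$

which is $m$-Lipschitz in $\ell_1$. We call $p\in\mathcal P$ *self-consistent* if $\Gamma(p)=0$. Kakutani's theorem, applied to the best-response map, shows that such a point exists.

Let $N(T)$ be the vector of pull counts, or terminal-state counts, after $T$ rounds. The *pooled rank-regret* is

$$R_T=T\,\Gamma\big(N(T)/T\big).$$

In a bandit this equals $\sum_iN_i(T)(\max_j\mu_j-\mu_i)$, with scores evaluated against the learner's own pooled population. Write $\mathcal R^\star(K,T)$ for the minimax value of $\mathbb ER_T$ over $K$-armed bandits. Learners may know $T$ and observe numerical rewards.

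## 4 POOLED REFERENCES IN PRACTICE

### 4.1 Which rules are convex?

Win probability has $\phi(v)=v$, and winning a group has $\phi(v)=v^m$. Both are convex. Finishing in the top $k$ of $m+1$, for $2\le k\le m$, has $\phi'(1)=0$ and is not convex. The rule $(0,a,1)$ is convex exactly when $a\le1/2$.

If a rule treats both tails symmetrically, meaning that $w_k+w_{m-k}$ is constant, then $\phi''(v)=-\phi''(1-v)$. Linear ranks are therefore the only symmetric convex rules.

### 4.2 A limiting reference that does not depend on the learner

Fix a self-consistent $p^\star$, put $H=G_{p^\star}$, and define

$$\mathcal E(p)=\int\big[\phi(G_p)-\phi(H)-\phi'(H)(G_p-H)\big]\,dH .$$

**Proposition 4.1 (Unique reference).** *Every $p\in\mathcal P$ satisfies*

$$\Gamma(p)\ge\langle p^\star,\mu(p)\rangle-\bar\phi\ge\mathcal E(p).\tag{1}$$

*If $\phi$ is convex and not affine, then $\mathcal E\ge0$, and $\mathcal E(p_n)\to0$ implies $\|G_{p_n}-H\|_\infty\to0$. In particular, all self-consistent policies then have the same reward law.*

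Unlike the uniform mixture, this law is unchanged by duplicating an arm or deleting an unused one.

## 5 ALGORITHM: SELF-RANK

A *base learner* chooses policies as a function of its past observations. We say it has regret $\mathrm{Reg}(n)$ if, against every adaptively chosen sequence of terminal payoffs $\rho_t\in[0,1]^K$,

$$\mathbb E\Big[\max_{p\in\mathcal P}\sum_{t\le n}\langle p,\rho_t\rangle-\sum_{t\le n}\rho_t(I_t)\Big]\le\mathrm{Reg}(n).$$

Here $I_t$ is its terminal state, and it observes only its trajectory and $\rho_t(I_t)$.

**Algorithm 1** SELF-RANK

For $t=1,\dots,n$, where $n=\lfloor T/(m+1)\rfloor$:

1. Obtain $\pi_t$ from the base learner and run it for $m+1$ independent episodes.
2. Let $k$ be the number of the first $m$ rewards that the last reward beats.
3. Give the last episode to the base learner, with payoff $w_k$.

Play the remaining episodes arbitrarily. All episodes count toward $R_T$.

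## 6 ANALYSIS OF SELF-RANKED LEARNING

Proofs are collected in Appendix A.

### 6.1 Convex rules give square-root regret

**Theorem 6.1.** *Let the rule be convex and $T>m$. In every episodic environment, SELF-RANK satisfies*

$$\mathbb ER_T\le2(m+1)\,\mathrm{Reg}(n)+O(\sqrt{KT}).$$

*For bandits with $2\le K\le T$,*

$$c\sqrt{KT}\le\mathcal R^\star(K,T)\le C\sqrt{KT\log K}.$$

For MDPs with $S$ states, $A$ actions and unknown transitions, Lee et al. (2020) give regret $\widetilde O(\mathrm{poly}(S,A,D)\sqrt n)$ against adaptive adversaries. Theorem 6.1 transfers this rate to pooled rank-regret under arbitrary terminal reward laws.

### 6.2 Every other rule has exponent two-thirds

**Theorem 6.2.** *For every non-convex rule there are constants $c,C,C_0>0$ such that, whenever $T\ge2$ and $C_0\log T\le K\le T$,*

$$\frac{c\,K^{1/3}T^{2/3}}{(\log T)^{C}}\le\mathcal R^\star(K,T)\le C\,K^{1/3}T^{2/3}\sqrt{\log K}.$$

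*The lower bound uses only rewards on $[0,1]$ with densities between $1/2$ and $3/2$.*

Under a linear rule, interactions between arms are antisymmetric, so every influence produces an opposite reaction. Concavity adds a symmetric interaction that can cancel the reaction. One group of arms can then steer another without being steered back. We chain logarithmically many groups, doubling the amplitude at each step. A hidden bonus of size $\varepsilon$ thereby controls a choice whose stakes are constant, up to logarithms. Ignoring the bonus costs $T\varepsilon$, while locating it puts $K/\varepsilon^2$ pulls at risk.

### 6.3 Computational complexity

**Theorem 6.3.** *Fix a rule with rational weights. Given $K$ finitely supported rational arm distributions and $\varepsilon>0$, consider finding $p$ with $\Gamma(p)\le\varepsilon$. For a convex rule, this takes time polynomial in the input length and $\log(1/\varepsilon)$. For every other rule it is PPAD-hard, even when $1/\varepsilon$ is polynomial in $K$.*

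### 6.4 Stability of policy gradient

Let $Q^\pi,V^\pi$ be the value functions of $\pi$ for terminal payoffs $\mu(p_\pi)$. With on-policy rank scores, the softmax natural policy gradient flow is

$$\dot\pi_t(a\mid s)=\pi_t(a\mid s)\big(Q^{\pi_t}(s,a)-V^{\pi_t}(s)\big).$$

Write $p_t=p_{\pi_t}$ and $\bar p_t=t^{-1}\int_0^tp_u\,du$.

**Theorem 6.4.** *(i) Let the rule be convex and let $\pi_0(a\mid s)\ge\alpha>0$ everywhere. In every episodic environment, $\Gamma(\bar p_t)\le D\log(1/\alpha)/t$. If $\phi$ is not affine, then also $\|G_{p_t}-H\|_\infty\to0$.*

*(ii) For every non-convex rule, there are a three-armed bandit and a nonempty open set of initial policies for which $\liminf_t\Gamma(p_t)>0$ and $\liminf_t\Gamma(\bar p_t)>0$.*

## 7 DISCUSSION AND CONCLUSION

Against a known, fixed reference, every rank rule gives an ordinary bounded-reward problem. Once the reference is the learner's own population, convexity decides the regret exponent, the computational complexity and the reliability of policy gradient. For a given rule, it can be checked from the sign of one polynomial.

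The negative results are worst-case statements. An arm that stochastically dominates all others is self-consistent under every rule. We do not determine the logarithmic factors, or the minimax rate of non-convex rules when $K=o(\log T)$. Our episodic results rank terminal rewards and use tabular policies. Separate references at intermediate states and function approximation remain open.

## A DETAILED PROOFS

### A.1 Proof of Proposition 4.1

Write $G=G_p$. Integration by parts gives $\int\phi'(H)(G-H)\,dH=-\int\phi(H)\,d(G-H)$. Hence

$$\mathcal E(p)=\int\phi(G)\,dH+\int\phi(H)\,dG-2\bar\phi .$$

The first integral is $\langle p^\star,\mu(p)\rangle$. Self-consistency bounds the second by $\bar\phi$. This proves (1).

A convex polynomial that is not affine is strictly convex. Thus $\mathcal E(p)\ge0$, and equality forces $G(H^{-1}(v))=v$ for almost every $v$. For such $v$, monotonicity gives $G(x)\ge v$ when $v<H(x)$, and $G(x)\le v$ when $v>H(x)$. Therefore $G=H$. The convergence claim follows because $\mathcal E$ is continuous and $\mathcal P$ is compact. ∎

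### A.2 Proof of Theorem 6.1

Put $p_t=p_{\pi_t}$ and $\bar p=n^{-1}\sum_tp_t$. In group $t$, generate the $m$ opponents and an independent potential reward for every terminal state $i$. Let $\rho_t(i)$ be that reward's score against the opponents. This defines an adaptive adversary whose feedback has the same law as in Algorithm 1. Given the earlier groups, $\rho_t(i)$ has mean $\mu_i(p_t)$ and $\rho_t(I_t)$ has mean $\bar\phi$.

Each $\mu_i$ is convex, because $\phi$ is convex and $G_p$ is linear in $p$. Consequently,

$$n\Gamma(\bar p)\le\max_{p\in\mathcal P}\sum_t\langle p,\rho_t\rangle-n\bar\phi+\max_i\sum_t\big(\mu_i(p_t)-\rho_t(i)\big).$$

Hoeffding's lemma for martingale differences bounds the expectation of the last term by $\sqrt{(n/2)\log K}$. Thus

$$\mathbb E\Gamma(\bar p)\le\mathrm{Reg}(n)/n+\sqrt{\log K/(2n)}.$$

Let $T'=(m+1)n$. Each $N_i(T')-T'\bar p_i$ is a sum of martingale differences, with second moment at most $T'\mathbb E\bar p_i$. Cauchy–Schwarz gives $\mathbb E\|N(T')/T'-\bar p\|_1\le\sqrt{K/T'}$. The remaining episodes change the frequency vector by at most $2m/T$ in $\ell_1$. The first claim follows from the Lipschitz property of $\Gamma$ and $T\le2T'$.

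For bandits, Exp3.P has $\mathrm{Reg}(n)=O(\sqrt{nK\log K})$ against adaptive adversaries (Bubeck & Cesa-Bianchi, 2012, Theorem 3.3). This gives the upper bound.

For the lower bound, take Bernoulli arms with means $\theta_i\in[1/2,3/4]$, and let $\theta$ be the pooled mean. With random ties, the expected score of a one exceeds that of a zero by

$$\frac1\theta\int_{1-\theta}^1\phi-\frac1{1-\theta}\int_0^{1-\theta}\phi\ \ge c>0 .$$

Hence $R_T\ge c\sum_iN_i(T)(\max_j\theta_j-\theta_i)$. On this class, the minimax expectation of the sum is $\Omega(\sqrt{KT})$ (Auer et al., 2002, proof of Theorem 5.1). ∎

### A.3 Building interactions from a non-convex rule

A *channel* gives each arm one or two features in $[-1,1]$. Bars denote averages under $p$.

- An *attraction* channel has one feature $a_i$ and nominal payoff $a_i\bar a$.
- A *rotation* channel has features $(a_i,b_i)$ and nominal payoff $a_i\bar b-b_i\bar a$.

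Write the nominal payoff of channel $\nu$ as $\langle f_i^\nu,J^\nu\bar f^\nu\rangle$.

**Lemma A.1 (Channels).** *Fix a non-convex rule, a list of $n$ channel types, and a rational $\delta\in(0,1)$. There are $\kappa=(c\delta/n)^6$ and a map from features to densities on $[0,1]$ such that, for any arms and any $p$,*

$$\mu_i(p)=C(p)+\kappa\sum_\nu\big\langle f_i^\nu,\ J^\nu\bar f^\nu+\varepsilon^\nu(p)\big\rangle,\qquad\|\varepsilon^\nu(p)\|_\infty\le\delta\|\bar f^\nu\|_\infty.\tag{2}$$

*Neither $C(p)$ nor $\varepsilon^\nu(p)$ depends on $i$. The densities lie in $[1/2,3/2]$ and are constant on a common partition into $O(n)$ intervals. Changing the features by at most $\eta$ changes the density by at most $\eta$. For rational features, the densities are rational and computable in polynomial time.*

*Proof.* Choose a rational interval inside $(0,1)$ on which $\phi'$ and $-\phi''$ are bounded below by a positive constant. Let $\ell=c\delta/n$ with $c$ small and rational. Give each channel its own subinterval $[v_0,v_0+6\ell]$.

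For Lipschitz functions vanishing at the ends of this subinterval, put $[f,g]=\int\phi'f'g$. Integration by parts gives

$$[f,g]+[g,f]=-\int\phi''fg.\tag{3}$$

Let $t_r$ be the tent of height one and half-width $\ell$ centered at $v_0+r\ell$. Define

$$e_1=t_2-\lambda_1t_5,\qquad e_2=t_1-\lambda_2t_4,$$

where $\lambda_k=1+O(\ell)$ is chosen so that $\int\phi'e_k=0$. Since $\int t_{r+1}'t_r=1/2$, we have $[e_1,e_2]=\phi'(v_0)+O(\ell)$. By (3), $[e_2,e_1]=-[e_1,e_2]+O(\ell)$, and $[e_k,e_k]$ is positive and of order $\ell$.

For a rotation channel, use $g_1=e_1/[e_1,e_2]$ and $g_2=e_2$. For an attraction channel, use a rational multiple $g_1$ of $e_1$ with $[g_1,g_1]=1+O(\ell)$. In both cases,

$$[g_k,g_l]=J_{kl}+O(\ell),\qquad|g_k|=O(\ell^{-1/2}),\qquad|g_k'|=O(\ell^{-3/2}).$$

Set $\zeta=\ell^3$ and $F_i(v)=v+\zeta\sum_{\nu,k}f^\nu_{ik}g^\nu_k(v)$. The claims about densities hold for small $c$. Because different channels occupy disjoint intervals,

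$$\mu_i(p)=\int_0^1\phi(G_p)\,dv+\zeta\sum_{\nu,k}f^\nu_{ik}\int\phi\Big(v+\zeta\sum_l\bar f^\nu_lg^\nu_l\Big)(g^\nu_k)'\,dv.$$

Expand the last integral in $\zeta$. Its constant term is $-\int\phi'g_k=0$. Its linear term is $\zeta\sum_l[g_k,g_l]\bar f_l$. Its remainder is $O(\zeta^2\ell^{-3/2}\|\bar f\|_\infty^2)=O(\zeta\ell\|\bar f\|_\infty)$. This proves (2) with $\kappa=\zeta^2$. ∎

A *bonus* $a_i$ means a rotation channel with features $(a_i,1)$. In units of $\kappa$, it pays $a_i(1+O(\delta))$ plus a term common to all arms.

### A.4 Simulating threshold networks

A *network* has $d$ variables and a directed graph on them without loops. Each edge $l\to j$ has a sign $W_{jl}\in\{\pm1\}$. Each variable has an offset $|\beta_j|\le2$ and a scale $\tau_j\in(0,1]$, with $\tau_l/\tau_j\in[1/2,1]$ on every edge $l\to j$. The *drive* of $j$ is

$$y_j(x)=\beta_j+2\sum_{l\to j}W_{jl}\frac{\tau_l}{\tau_j}x_l.$$

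The variables are partitioned into an odd number $B\ge3$ of blocks, each of size one or two.

Let $\Lambda_j$ be the total degree of $j$, and put $q=20\max\{1,\max_j\Lambda_j\}$. An arm consists of a block and a level $k_j\in\{-1,-1+1/q,\dots,1\}$ for each variable in that block. Its other levels are zero. Given $p$, let $M_r$ be the mass of block $r$, and let $x_j$ be the mean of $k_j$ conditional on the block containing $j$.

**Lemma A.2 (Networks).** *For a non-convex rule, these arms can be given reward laws so that the following holds for some $\xi\ge cd^{-C}$. If $\Gamma(p)\le\xi\min_j\tau_j^2$, then:*

*(a) Every block has mass at least $1/(2B)$.*

*(b) If $\chi\in\{\pm1\}$ and $\chi y_j(x)\ge1/2$, then $\chi x_j\ge0.9$. Moreover, the arms in the block of $j$ with $\chi k_j\le0$ have total mass at most $\Gamma(p)/(\xi\tau_j^2)$.*

*Proof.* The notation $O_d(\cdot)$ hides a fixed polynomial in $d$. Take $\delta$ to be a sufficiently small inverse polynomial in $d$, and put $\sigma_j=\delta\tau_j$. Apply Lemma A.1 to the following $O(d^2)$ channels.

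1. For each $r\in\mathbb Z_B$, use a rotation whose features indicate blocks $r$ and $r+1$.
2. For each edge $l\to j$, put $a=\sigma_jk_j$ and $b=W_{jl}\sigma_lk_l$. Use an attraction with feature $a+b$ and a rotation with features $(a,b)$.
3. For each $j$, use the bonus $(\sigma_j^2/B)(\beta_jk_j-\Lambda_jk_j^2/2)$.
4. Include one spare bonus, equal to zero for now.

Set $\xi=\kappa\delta^3$. The hypothesis then gives $\Gamma(p)/\kappa\le\delta\sigma_j^2$ for every $j$. We measure payoffs in units of $\kappa$.

*Block masses.* Up to a common term, an arm in block $r$ earns $M_{r+1}-M_{r-1}+O_d(\delta)$. The $p$-average of this expression is $O_d(\delta)$. Hence $M_{r+1}-M_{r-1}\le O_d(\delta)$ for every $r$. Steps of size two visit all of $\mathbb Z_B$, so $BM_r=1+O_d(\delta)$. This proves (a).

*Levels.* By (2), the two channels of an edge $l\to j$ together pay

$$a(\bar a+2\bar b+\varepsilon)+b(\bar b+\varepsilon'),$$

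where $\varepsilon,\varepsilon'=O(\delta\sigma_l)$ do not depend on the arm. The terms $b\bar a$ have cancelled. Also, $\bar k_j=(x_j+O_d(\delta))/B$ for every $j$. An arm's payoff is therefore exactly a term depending only on its block, plus $\sum_j(\sigma_j^2/B)\theta_j(k_j)$, where

$$\theta_j(k)=k\big(\Lambda_jx_j+y_j(x)\big)-\tfrac12\Lambda_jk^2+O_d(\delta).\tag{4}$$

Up to a constant independent of $k$, this is

$$(k-x_j)\,y_j(x)-\tfrac12\Lambda_j(k-x_j)^2+O_d(\delta).\tag{5}$$

Since $\Gamma(p)=\sum_ip_i(\max_{i'}\mu_{i'}-\mu_i)$, any set $S$ of arms and any replacements $i\mapsto i'$ satisfy

$$\Gamma(p)\ge\sum_{i\in S}p_i\big(\mu_{i'}(p)-\mu_i(p)\big).\tag{6}$$

Take $\chi=1$; the other sign is symmetric. Suppose $y_j(x)\ge1/2$ but $x_j<0.9$. There is a level $k$ with $k-x_j\in[1/q,2/q]$. At this level, (5) is at least $0.45/q-O_d(\delta)$. Its conditional average over the block is at most $O_d(\delta)$. Replacing $k_j$ by $k$ throughout the block and applying (6) gives

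$$\frac{\Gamma(p)}\kappa\ge\frac1{2B}\cdot\frac{\sigma_j^2}B\cdot\frac{0.4}q>\delta\sigma_j^2,$$

a contradiction. Thus $x_j\ge0.9$.

Every $k\le0$ now satisfies $|k-x_j|\ge|1-x_j|$, so (5) gives $\theta_j(1)-\theta_j(k)\ge0.4$. Moving such an arm to level one increases its score by at least $0.4\kappa\sigma_j^2/B\ge\xi\tau_j^2$. A second application of (6) completes (b). ∎

### A.5 Proof of Theorem 6.2

**Upper bound.** Let $n=\lceil(T/K)^{2/3}\rceil$. If $Kn>T$, the bound $R_T\le T$ suffices. Otherwise, pull each arm $n$ times and form empirical CDFs $\widehat F_i$. Define

$$\widehat\mu_i(p)=\int\phi\Big(\sum_jp_j\widehat F_j\Big)d\widehat F_i.$$

By Kakutani's theorem, some $\widehat p$ satisfies $\max_i\widehat\mu_i(\widehat p)=\langle\widehat p,\widehat\mu(\widehat p)\rangle$. Allocate the remaining pulls according to $\widehat p$, with rounding.

Let $\eta=\max_i\|\widehat F_i-F_i\|_\infty$. The DKW inequality gives $\mathbb E\eta=O(\sqrt{\log K/n})$. Since $\phi$ is $m$-Lipschitz and $\phi(G_p)$ has variation at most one, $|\widehat\mu_i(p)-\mu_i(p)|\le(m+1)\eta$ for all $i,p$. Thus $\Gamma(\widehat p)\le2(m+1)\eta$. Finally, $\|N(T)/T-\widehat p\|_1\le3Kn/T$, so

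$$\mathbb ER_T=O\big(Kn+T\sqrt{\log K/n}\big)=O\big(K^{1/3}T^{2/3}\sqrt{\log K}\big).$$

**The amplifier.** Use the chain $1\to2\to\dots\to d$ with positive signs, scales $\tau_j=2^{j-d}$, offset $\beta_1=-1$, and all other offsets zero. Its drives are

$$y_1=-1,\qquad y_j=x_{j-1}\quad(j\ge2).$$

Put $c_1=1/(4\cdot81^2)$, and let $d$ be the least even integer at least four for which

$$\tau_1^4\le\tfrac14c_1(K/T)^{2/3}.\tag{7}$$

Then $d=O(\log T)$ and $\tau_1^2\ge c(K/T)^{1/3}$. Place variables $1$ and $d$ together in a *special* block, and give each other variable its own block. There are $B=d-1$ blocks and $81$ levels per variable.

Make $L=\lfloor K/(2\cdot81^2)\rfloor$ labelled copies of every special arm. For large $C_0$, we have $L\ge c_1K$ and $81^2L+81(d-2)\le K$. Duplicate a non-special arm to reach exactly $K$ arms. Call this instance $0$. Duplication does not affect Lemma A.2.

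For $h\in[L]$, instance $h$ sets the spare bonus to $10\sigma_1^2/B$ on special arms with label $h$ and $k_1=1$. Only these arms change, and their densities change by at most $\tau_1^2$. Since all densities are at least $1/2$, the $\chi^2$ bound gives KL divergence at most $2\tau_1^4$ per pull.

**Allocations with small gap.** Suppose $\Gamma(p)\le\xi\tau_1^2$. In instance $0$, Lemma A.2 gives $x_1,\dots,x_d\le-0.9$ by induction.

In instance $h\ge1$, the added payoff is $O(\delta^2)$ and depends only on the label and $k_1$. The proofs of (a), and of (b) for $j\ge2$, therefore still apply. By (4), $|\theta_1|\le3$. Changing a special arm with $k_1\ne1$ to label $h$ and level $k_1=1$ thus gains at least $3\kappa\sigma_1^2/B$. By (6) and (a), such arms have conditional mass at most $\delta B^2\le0.05$. Hence $x_1\ge0.9$, and induction gives $x_2,\dots,x_d\ge0.9$.

Call a special arm *wrong* in instance $0$ if $k_d\ge0$, and wrong in instance $h\ge1$ if $k_d\le0$. Apply (b) at $j=d$, where $\tau_d=1$. We conclude that every allocation, in every instance, satisfies

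$$\Gamma(p)\ge\xi\min\{\tau_1^2,\ p(\text{wrong arms})\}.\tag{8}$$

By (a), $\Gamma(p)\ge\xi\tau_1^2$ also holds whenever the special block has mass below $1/(2B)$.

**Change of measure.** Fix any learner and let $n_0=\lceil K^{1/3}T^{2/3}/(2B)\rceil$. Stop its history after the $n_0$th special pull, or at time $T$ if that comes first. Let $P_h$ be the law of the stopped history in instance $h$. Each special pull has one label, so the chain rule and (7) give

$$\frac1L\sum_{h=1}^L\mathrm{KL}(P_0\|P_h)\le\frac{2n_0\tau_1^4}L\le\frac12.$$

By Pinsker's inequality, some $h\ge1$ has $\mathrm{TV}(P_0,P_h)\le1/2$.

Let $E$ be the event that $n_0$ special pulls occur and at least half of the first $n_0$ have $k_d\ge0$. Put $\varrho=\xi\min\{T\tau_1^2,n_0/2\}$. On $E$, (8) gives $R_T\ge\varrho$ in instance $0$. On $E^c$, either the special block has final mass below $1/(2B)$, or at least $n_0/2$ pulls are wrong in instance $h$. In both cases $R_T\ge\varrho$ in instance $h$.

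Regret is nonnegative and $P_0(E)+P_h(E^c)\ge1/2$. One of the two instances therefore has

$$\mathbb ER_T\ge\varrho/4\ge cK^{1/3}T^{2/3}/(\log T)^C.\qquad∎$$

### A.6 Proof of Theorem 6.3

For finitely supported laws with random ties,

$$\mu_i(p)=\sum_r\big(F_i(r)-F_i(r-)\big)\int_0^1\phi\big((1-v)G_p(r-)+vG_p(r)\big)\,dv.$$

For a convex rule, this is an explicit polynomial of fixed degree that is convex on the simplex. Hence $\Gamma$ is convex and Lipschitz, has minimum zero, and has values and subgradients computable in polynomial time. The ellipsoid method proves the first claim.

For hardness, we use the PPAD-complete problem PURE-CIRCUIT (Deligkas et al., 2022). Each gate involves three distinct nodes, and each node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to two kinds of gate.

- NOR has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if either input is $1$.
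- PURIFY has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Form a network with one variable per node, all scales equal to one, and singleton blocks. Add an isolated variable if needed to make $B$ odd. A NOR gate with inputs $u,v$ gives its output the drive $-2-2x_u-2x_v$. A PURIFY gate with input $u$ gives its outputs the drives $2x_u+1$ and $2x_u-1$.

Given $p$ with $\Gamma(p)\le\xi$, read $x_j\ge0.9$ as $1$, $x_j\le-0.9$ as $0$, and anything else as $\bot$. A NOR drive is at least $1.6$ if both inputs are $0$, and at most $-1.8$ if either is $1$. At least one of the two PURIFY drives has magnitude at least one. If $|x_u|\ge0.9$, both have the sign of $x_u$ and magnitude at least $0.8$. By Lemma A.2(b), every gate is satisfied.

The construction takes polynomial time, and $1/\xi$ is polynomial in the number of arms. Finally, replace each reward by the index of its interval in the common partition of Lemma A.1. With random ties, this gives finitely supported rational laws with exactly the same scores. ∎

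### A.7 Proof of Theorem 6.4

**Convex rules.** For a policy $\pi'$, define

$$\mathcal L_{\pi'}(t)=\mathbb E_{\pi'}\sum_{h=1}^D\mathrm{KL}\big(\pi'(\cdot\mid s_h)\,\|\,\pi_t(\cdot\mid s_h)\big).$$

This is nonnegative and initially at most $D\log(1/\alpha)$. Differentiating and telescoping the value functions gives

$$\dot{\mathcal L}_{\pi'}=-\mathbb E_{\pi'}\sum_h\big(Q^{\pi_t}(s_h,a_h)-V^{\pi_t}(s_h)\big)=\bar\phi-\langle p_{\pi'},\mu(p_t)\rangle.$$

Integrate, use convexity of each $\mu_i$, and maximize over $\pi'$. This yields $t\,\Gamma(\bar p_t)\le D\log(1/\alpha)$.

If $\phi$ is not affine, choose $\pi'$ with $p_{\pi'}=p^\star$. By (1), $\dot{\mathcal L}_{\pi'}\le-\mathcal E(p_t)$. Thus $\mathcal E(p_t)$ is nonnegative and integrable. It is also Lipschitz in $t$, so it tends to zero. Proposition 4.1 completes (i).

**Non-convex rules.** Index three arms by $\mathbb Z_3$. For each $r$, use a rotation with features $(\mathbf 1\{i=r\},\mathbf 1\{i=r+1\})$ and an attraction with feature $\mathbf 1\{i=r\}/10$. Put $\gamma=1/100$. Up to a common term, Lemma A.1 gives

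$$\mu_i(p)/\kappa=p_{i+1}-p_{i-1}+\gamma p_i+O(\delta).\tag{9}$$

Write $z=p-\frac13\mathbf 1$. The vector $(z_{i+1}-z_{i-1})_i$ has sum zero and Euclidean norm $\sqrt3\|z\|$, so its largest entry is at least $\|z\|/\sqrt2$. Therefore

$$\Gamma(p)/\kappa\ge\|z\|/\sqrt2-2\gamma\|z\|-O(\delta)\ge\|z\|/2-O(\delta).\tag{10}$$

Rescale time by $\kappa$. Along the flow, (9) gives

$$\frac d{dt}\log(p_1p_2p_3)=-3\gamma\|z\|^2+O(\delta).$$

On the open set $0<p_1p_2p_3<10^{-3}$, we have $\|z\|>0.2$. For small $\delta$, the derivative there is at most $-\gamma/10$. This set is therefore invariant, and (10) keeps $\Gamma(p_t)$ bounded away from zero.

Along such a trajectory, the smallest probability is at most $e^{-\gamma t/30}$ and the largest is at least $1/3$. On the other hand, integrating (9) gives

$$\log\frac{p_i(t)}{p_j(t)}\le O(1)+t\big(3\|\bar z_t\|+O(\delta)\big),$$

where $\bar z_t=\bar p_t-\frac13\mathbf 1$. Hence $\liminf_t\|\bar z_t\|\ge\gamma/90-O(\delta)$. For sufficiently small $\delta$, (10) gives $\liminf_t\Gamma(\bar p_t)>0$. ∎
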